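# Provable Effects of Data Reuse in Model Compression: The Distribution of Pruned and Retrained Least-Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse models are usually built by training, pruning and retraining, often several times, on a single dataset. Chang, Li, Oymak and Thrampoulidis characterized the limiting distribution of the first model in this pipeline, the minimum-norm least-squares solution, for Gaussian features with diagonal covariance. They left retraining open, because the surviving features depend on the data. This paper extends their theorem to the whole pipeline. Under their covariance assumption, we find the joint limiting distribution of all models produced by any fixed number of rounds of magnitude- or Hessian-based pruning. The limit follows from a non-asymptotic theorem that allows non-diagonal covariance and any measurable rule that prunes on the basis of earlier fits. Given the past, the model of round $t$ is Gaussian with explicit mean and covariance, up to a Wasserstein error of order $(t+1)/\sqrt n$. The rate in $n$ is optimal. The formulas show that reusing the data changes the risk at leading order, and that the change can have either sign.

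## 1 Introduction

A standard way to compress a large model is to delete its least important weights and fit the remaining ones again (Han et al. 2015; Frankle and Carbin 2019). The outcome depends on the individual trained weights, so a formula for the test error of the dense model cannot predict it. Chang et al. (2021), henceforth CLOT, therefore proved a *distributional characterization* (DC) of overparameterized least-squares. Their theorem covers one fit on a fixed set of features. For retraining, they proposed a formula that presumes a fresh dataset, observed that it can disagree with retraining on the original data, and left both cases unproved. This paper answers the remaining question: *What is the distribution of the least-squares solution when its features were selected by earlier fits to the same data?*

**Contributions:** We work in the linear Gaussian model of CLOT.

**(a) DC of the pruning trajectory:** Theorem 1 gives the joint limiting distribution of the dense model and all retrained models. Each round may be over- or underparameterized. Round zero is the main theorem of CLOT.

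**(b) Arbitrary rules and optimal rate:** Theorem 2 is a finite-sample DC of each round given the previous ones. The covariance need not be diagonal, the pruning rule need not be continuous or coordinatewise, and the error vanishes for up to $o(\sqrt n)$ rounds. The theorem also proves the fresh-sample formula of CLOT.

**(c) Effects of data reuse:** We identify exactly what a sequence of least-squares fits reveals about the data (Lemma 1). Closed-form examples show that reuse can help or hurt. In one of them, the excess risk of a retrained model of fixed size vanishes as the initial model grows, while fresh retraining gains nothing.

### 1.1 Prior Art

**Distribution of a single fit:** The risk of minimum-norm interpolation is known in great generality (Hastie et al. 2022; Cheng and Montanari 2024). The strongest DC of this estimator that we know of is due to Han and Xu (2023). For Gaussian features with general covariance, their Theorem 2.2 controls Lipschitz statistics to accuracy $(\log n/n)^{1/4}$. Round zero of our Theorem 2 gives $n^{-1/2}$. They also treat ridge penalties, sub-Gaussian entries and, for Gaussian features, a weaker condition on small eigenvalues, which we do not. Yaakoubi et al. (2026) study non-Gaussian designs. In all these works the features are fixed in advance.

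**Several fits to one dataset:** Elesedy, Kanade and Teh (2020) study support recovery by iterative magnitude pruning. Kaushik, Romberg and Muthukumar (2024) obtain exact asymptotics for reweighted least-squares with a new batch in each round. Celentano and Montanari (2021) analyze two regressions on one design through a conditional Gordon inequality. Cui and Lu (2026) treat two successive fits in which the first enters the loss of the second.

The closest work is Celentano et al. (2025), who prove a state evolution for sequences of saddle-point updates on one Gaussian matrix. Their updates are strongly convex–concave and depend on the past in a Lipschitz way. Pruning followed by unregularized retraining has neither property. Smoothing may offer another route to limits such as Theorem 1, but Theorem 2 assumes no regularity of the rule at all.

**Techniques:** Lemma 1 is an analogue, for exact solves, of the conditioning method of Bolthausen (2014) and Bayati and Montanari (2011). The determinant in it is of Kac–Rice type (Azaïs and Wschebor 2009). Lemma 3 reveals a Gaussian matrix one direction at a time, as in Lu (2021), Li and Wei (2022) and Reeves (2025). The idea of approaching an optimizer by message passing goes back to Bayati and Montanari (2012).

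## 2 Problem Setup

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $A^\dagger$ for the pseudoinverse, and $\mathcal W_2$ for the Wasserstein-2 distance.

**Data:** The rows of $X\in\mathbb R^{n\times p}$ are i.i.d. $\mathcal N(0,\Sigma)$. The labels are $y=X\beta^\star+\sigma z$, where $\sigma>0$ and $z\sim\mathcal N(0,I_n)$ is independent of $X$. Define
$$W=n^{-1/2}[X\Sigma^{-1/2},\,z],\qquad b=(\Sigma^{1/2}\beta^\star,\sigma),\qquad J\beta=(\Sigma^{1/2}\beta,0),\qquad e(\beta)=b-J\beta .$$
The matrix $W\in\mathbb R^{n\times(p+1)}$ has i.i.d. $\mathcal N(0,1/n)$ entries, and $y-X\beta=\sqrt n\,We(\beta)$. The population risk is $\mathcal L(\beta)=\|e(\beta)\|^2$.

**Pruning algorithm:** Fix sizes $s_0>\dots>s_T$. The algorithm selects supports $\mathcal I_0\supset\dots\supset\mathcal I_T$ with $|\mathcal I_t|=s_t$, where $\mathcal I_0$ is deterministic. In round $t$ it fits
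$$\hat\beta^t=X_{\mathcal I_t}^\dagger y .$$
We identify vectors supported on $\mathcal I_t$ with elements of $\mathbb R^{\mathcal I_t}$. Let $J_t$ consist of the columns of $J$ in $\mathcal I_t$, and put $\Sigma_t=J_t^TJ_t$. Set $\nu_t=0$ if $s_t>n$ and $\nu_t=1$ if $s_t<n$. Almost surely, $\hat\beta^t$ and a dual vector $v_t\in\mathbb R^n$ form the unique solution of
$$J_t^TW^Tv_t=(1-\nu_t)\hat\beta^t,\qquad We(\hat\beta^t)=\nu_tv_t. \tag{1}$$

**Pruning strategies:** The *history* before round $t$ is $\mathcal H_t=(\hat\beta^k,v_k,W^Tv_k)_{k<t}$. A rule is *admissible* if $\mathcal I_t$ is a measurable function of $\mathcal H_t$. This function may depend on $\Sigma$ and $\beta^\star$. Group pruning, oracle pruning and any rule based on the weights and the population Hessian are admissible.

We single out two rules. Both keep the $s_t$ indices with the largest $\hat\Sigma_{ii}^{\varsigma}|\hat\beta_i^{t-1}|$, where $\hat\Sigma=X^TX/n$.

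- *Magnitude-based pruning* has $\varsigma=0$ and is admissible.
- *Hessian-based pruning* has $\varsigma=1/2$. It becomes admissible when $\hat\Sigma_{ii}$ is replaced by $\Sigma_{ii}$. Theorem 1 covers both versions.

**Assumption 1.** For a constant $K\ge2$, we have $K^{-1}I\preceq\Sigma\preceq KI$, $p\le Kn$ and $T<n/K$. Moreover, $s_t\ge n/K$ and $|s_t-n|\ge n/K$ for all $t$.

Constants $c,C>0$ depend only on $K$, and $n$ is assumed to exceed such a constant.

## 3 Motivating Examples

Take $\Sigma=I$, $\mathcal I_0=[p]$ and one round of magnitude pruning. Let $p/n\to\kappa>1$ and $s_1/p\to\alpha\in(0,1)$, and put $\delta=\kappa\alpha$. For $H\sim\mathcal N(0,1)$, choose $x$ with $\mathbb P(|H|>x)=\alpha$ and set $w=\mathbb E[H^2\mathbf 1\{|H|>x\}]$. Note that $w>\alpha$.

**Proposition 1.** Suppose the empirical distribution of $\sqrt p\beta^\star$ converges in $\mathcal W_2$ to $\mathcal N(0,r^2)$, with $r\ge0$. The following limits hold in probability.

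(i) If $\delta>1$, then
$$\mathcal L(\hat\beta^1)\to\frac{\kappa\sigma^2}{\kappa-1}+\frac{(\kappa-1)r^2}{\kappa}+\Big(\frac{r^2}{\kappa}+\frac{\sigma^2}{\kappa-1}\Big)\frac{1-w}{w}\,\frac{\delta}{\delta-1}.$$

(ii) If $\delta<1$ and $r=0$, put $\lambda=\frac{1-w}{w(\kappa-1)}$ and $\rho=\frac{1-\alpha}{1-\alpha+(1-\delta)\lambda}$. Then
$$\frac{\mathcal L(\hat\beta^1)}{\sigma^2}\to1+\frac{\rho^2}{w(\kappa-1)}+\frac{\delta}{1-\delta}\Big(\lambda\rho^2+\frac{(1-\rho)^2}{\kappa}\Big).$$

Consider pure noise, with $r=0$ and $\sigma=1$. Retraining on fresh samples has limiting risk $\delta/(\delta-1)$ if $\delta>1$, and $1/(1-\delta)$ if $\delta<1$. These are the formulas above with $w$ replaced by $\alpha$.

*Reuse can help.* For $\delta>1$ it is strictly better than fresh retraining. At $\kappa=4$ and $\alpha=1/2$, the two risks are about $1.38$ and $2$. If $\kappa\to\infty$ with $\delta$ fixed, then $w\sim2\alpha\log(1/\alpha)$. The excess risk under reuse is then asymptotic to $1/(2(\delta-1)\log\kappa)$, while the fresh excess risk stays at $1/(\delta-1)$.

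*Reuse can hurt.* At $\kappa=2$ and $\alpha=0.1$, it gives risk about $1.60$, against $1.25$ for fresh samples.

## 4 Understanding the Effect of Data Reuse

Let $P_t$ project onto the orthogonal complement of $\{e(\hat\beta^k)\}_{k<t}$, and let $Q_t$ project onto that of $\{v_k\}_{k<t}$. Let $a_0,a_1,\dots$ be the Gram–Schmidt orthonormalization of $v_0,v_1,\dots$, and put $q_k=W^Ta_k$. By (1), $Q_tW(I-P_t)=0$. Hence
$$W=M_t+N_t,\qquad M_t=(I-Q_t)W=\sum_{k<t}a_kq_k^T,\qquad N_t=Q_tWP_t. \tag{2}$$
The history determines $M_t$. To describe $N_t$, let $D_t(W)$ be the product over $k<t$ of the Gram determinants of $A_k=WJ_k$. These are $\det(A_kA_k^T)$ if $s_k>n$ and $\det(A_k^TA_k)$ if $s_k<n$.

**Lemma 1 (What earlier fits reveal).** Under Assumption 1, the following hold for every admissible rule and every $t\le T$.

(i) Almost surely, $v_0,\dots,v_t$ are linearly independent, and $P_t(xb-J_t\beta)\ne0$ for all $(x,\beta)\ne(0,0)$.

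(ii) Let $Z$ be an independent copy of $W$. Given $\mathcal H_t$, the law of $N_t$ has density proportional to $D_t(M_t+\cdot)$ with respect to the law of $Q_tZP_t$. The supports in $D_t$ are held fixed.

(iii) On an extension of the probability space, there is a matrix $G$ distributed as $W$ and independent of $\mathcal H_t$ such that
$$\mathbb E\|N_t-Q_tGP_t\|_F^2\le Ct^2/n .$$

Thus, after a rotation of the samples, the used dataset behaves like $t$ known rows $q_k$ together with $n-t$ new Gaussian rows on which every earlier model has zero residual. The known rows contribute the terms $\langle q_k,e(\beta)\rangle$ to the formulas below. The new rows replace the risk $\|e(\beta)\|^2$ by $\|P_te(\beta)\|^2$.

## 5 Main Results

### 5.1 Distributional Characterization of the Pruning Trajectory

**Assumption 2.** $T$ and $\sigma$ are fixed, $\mathcal I_0=[p]$, $p/n\to\kappa\in(0,\infty)$ and $s_t/p\to\alpha_t$. Here $1=\alpha_0>\dots>\alpha_T>0$ and $\kappa\alpha_t\ne1$ for all $t$.

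**Assumption 3.** $\Sigma$ is diagonal, with entries in a fixed compact subset of $(0,\infty)$. The empirical distribution of $(\Sigma_{ii},\sqrt p\beta_i^\star)_{i\le p}$ converges in $\mathcal W_2$ to a law $\mu$.

The limit of a vector in $\mathbb R^{p+1}$ will be a pair $(U,x)$, consisting of a square-integrable random variable and a number. We use the inner product $\langle(U,x),(U',x')\rangle=\mathbb E[UU']+xx'$.

**Definition 1 (Asymptotic DC).** Let $(\Lambda,B)\sim\mu$, and let $H_0,\dots,H_T$ be standard normal, all independent. Put $\mathsf e(V)=(\sqrt\Lambda(B-V),\sigma)$. For $t=0,\dots,T$, define the following.

1. *Mask.* Set $I_0=1$. For $t\ge1$, set $I_t=I_{t-1}\mathbf 1\{\Lambda^\varsigma|X_{t-1}|>x_t\}$, with $x_t$ chosen so that $\mathbb EI_t=\alpha_t$.

2. *Shrinkage.* If $\kappa\alpha_t>1$, set $\mathsf F_t=I_t\,\xi_t\Lambda/(1+\xi_t\Lambda)$, where $\xi_t>0$ solves $\kappa\mathbb E\mathsf F_t=1$. Otherwise set $\mathsf F_t=I_t$ and $\xi_t=1-\kappa\alpha_t$. In both cases $\theta_t=\kappa\mathbb E\mathsf F_t^2$.

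3. *Mean.* Let $\mathsf P_t$ project onto the orthogonal complement of $\{\mathsf e(X_k)\}_{k<t}$. Among square-integrable $V$ with $V=I_tV$, let $\bar X_t$ minimize
$$\begin{cases}\mathbb EV^2+\xi_t\|\mathsf P_t\mathsf e(V)\|^2\ \text{ subject to }\langle\mathsf q_k,\mathsf e(V)\rangle=0\text{ for }k<t,&\kappa\alpha_t>1,\\ \sum_{k<t}\langle\mathsf q_k,\mathsf e(V)\rangle^2+\xi_t\|\mathsf P_t\mathsf e(V)\|^2,&\kappa\alpha_t<1.\end{cases}$$

4. *Output.* With $\gamma_t=\|\mathsf P_t\mathsf e(\bar X_t)\|^2/(1-\theta_t)$, set
$$X_t=\bar X_t+\mathsf F_t\sqrt{\frac{\kappa\gamma_t}{\Lambda}}\,H_t,\qquad \mathsf q_t=\frac{\mathsf P_t\mathsf e(\bar X_t)}{\sqrt{\gamma_t}}+\big(\sqrt\kappa(1-\mathsf F_t)H_t,\,0\big).$$

Step 3 reduces to $2t$ linear equations, given in (8) below.

**Theorem 1 (Asymptotic DC with data reuse).** Let Assumptions 2 and 3 hold, and use magnitude- or Hessian-based pruning. Then Definition 1 is well posed, every $\gamma_t$ is positive, and
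$$\frac1p\sum_{i=1}^p\delta_{(\sqrt p\hat\beta_i^0,\dots,\sqrt p\hat\beta_i^T,\sqrt p\beta_i^\star,\Sigma_{ii})}\ \longrightarrow\ \mathrm{Law}(X_0,\dots,X_T,B,\Lambda)$$
in $\mathcal W_2$, in probability.

At $t=0$ we have $\bar X_0=\mathsf F_0B$, and for $\kappa>1$ the variable $X_0$ is the one in Definition 3 of CLOT. Their test functions are continuous and have quadratic growth when $\Lambda$ is bounded. So the case $T=0$ gives their Theorem 1, with $\mathcal W_2$ in place of their $\mathcal W_4$ hypothesis.

Later rounds remember earlier ones. For $\kappa>1$, equation (8) gives
$$\bar X_1=\mathsf F_1\big(B+c_1(B-X_0)+c_2X_0/\Lambda\big)$$
with two scalars $c_1,c_2$. With fresh samples the mean would be $\mathsf F_1B$.

### 5.2 From DC to Retraining Risk

The risk is an empirical average of a continuous function of quadratic growth. Since $H_t$ is independent of $(\bar X_t,\mathsf F_t,B,\Lambda)$, Theorem 1 has the following consequence.

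**Corollary 1 (Risk after retraining).** In the setting of Theorem 1, for each $t\le T$,
$$\mathcal L(\hat\beta^t)\ \xrightarrow{P}\ \sigma^2+\mathbb E[\Lambda(B-\bar X_t)^2]+\theta_t\gamma_t.$$

### 5.3 Non-asymptotic DC for Arbitrary Pruning Rules

We now drop Assumptions 2 and 3. The symbols $\xi_t,\theta_t,\gamma_t$ are reused for the finite-sample versions of these quantities.

**Definition 2 (Non-asymptotic DC).** If $s_t>n$, let $\xi_t>0$ solve $\operatorname{tr}[\xi_t\Sigma_t(I+\xi_t\Sigma_t)^{-1}]=n$. Otherwise let $\xi_t=1-s_t/n$. Put
$$R_t=\xi_t\big((1-\nu_t)I+\xi_t\Sigma_t\big)^{-1}J_t^T,\qquad F_t=J_tR_t,\qquad\theta_t=\operatorname{tr}(F_t^2)/n.$$
Among $\beta$ supported on $\mathcal I_t$, let $m_t$ minimize
$$\begin{cases}\|\beta\|^2+\xi_t\|P_te(\beta)\|^2\ \text{ subject to }\langle q_k,e(\beta)\rangle=0\text{ for }k<t,&s_t>n,\\ \sum_{k<t}\langle q_k,e(\beta)\rangle^2+\xi_t\|P_te(\beta)\|^2,&s_t<n.\end{cases}$$
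Finally, set $\gamma_t=\|P_te(m_t)\|^2/(1-\theta_t)$. All these quantities are functions of $\mathcal H_t$.

**Theorem 2 (Non-asymptotic DC with data reuse).** Let Assumption 1 hold. Fix any $\beta^\star$, any admissible rule and any $t\le T$. Almost surely, $m_t$ is unique and $\gamma_t>0$. On an extension of the probability space, there is $h\sim\mathcal N(0,I_{p+1}/n)$, independent of $\mathcal H_t$, such that
$$\mathbb E\Big\|\frac{\hat\beta^t-m_t}{\sqrt{\gamma_t}}-R_th\Big\|^2+\mathbb E\Big\|q_t-\frac{P_te(m_t)}{\sqrt{\gamma_t}}-(I-F_t)h\Big\|^2\le\frac{C(t+1)^2}{n}. \tag{3}$$
In particular,
$$\mathbb E\Big[\gamma_t^{-1}\,\mathcal W_2^2\Big(\mathrm{Law}(\hat\beta^t\mid\mathcal H_t),\ \mathcal N\big(m_t,\tfrac{\gamma_t}{n}R_tR_t^T\big)\Big)\Big]\le\frac{C(t+1)^2}{n}.$$

**Fresh samples.** Condition on the selected support, and apply the case $T=0$ to the new dataset with that support as $\mathcal I_0$. For a support larger than $n$, this gives the conditional Gaussian law proposed in Definition 5 of CLOT. For a smaller support it gives the underparameterized counterpart.

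**Optimality in $n$.** Take $t=0$, $s_0=p=2n$, $\Sigma=I$, $\beta^\star=0$ and $\sigma=1$, so that $\gamma_0=2$. Then $\|\hat\beta^0\|^2$ is a ratio $\chi_n^2/\chi_{n+1}^2$ of independent variables. The Gaussian prediction has squared norm $\chi^2_{2n}/(2n)$. After centering at $1$ and scaling by $\sqrt n$, the two norms converge to $\mathcal N(0,1)$ and $\mathcal N(0,1/4)$. The norm is 1-Lipschitz, so $\liminf n\mathcal W_2^2\ge1/4$.

## 6 Conclusions and Future Directions

Given the earlier rounds, a retrained least-squares model is approximately Gaussian. Reuse of the data changes its mean and rescales its covariance, and both changes are computed from a small linear system.

Several questions remain. Theorem 2 describes one round at a time, and we have turned it into a deterministic limit only for diagonal covariance and fixed $T$. We do not know the best dependence on $t$ in (3). Finally, Lemma 1 relies on Gaussian features, so the random-feature experiments of CLOT are not covered.

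## References

- Azaïs, J.-M.; Wschebor, M. 2009. *Level Sets and Extrema of Random Processes and Fields.* Wiley.
- Bayati, M.; Montanari, A. 2011. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory* 57.
- Bayati, M.; Montanari, A. 2012. The LASSO risk for Gaussian matrices. *IEEE Trans. Inf. Theory* 58.
- Bolthausen, E. 2014. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325.
- Celentano, M.; Cheng, C.; Pananjady, A.; Verchand, K. A. 2025. State evolution beyond first-order methods I: Rigorous predictions and finite-sample guarantees. arXiv preprint.
- Celentano, M.; Montanari, A. 2021. CAD: Debiasing the Lasso with inaccurate covariate model. arXiv preprint.
- Chang, X.; Li, Y.; Oymak, S.; Thrampoulidis, C. 2021. Provable benefits of overparameterization in model compression: From double descent to pruning neural networks. *AAAI.* arXiv:2012.08749.
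- Cheng, C.; Montanari, A. 2024. Dimension free ridge regression. *Ann. Statist.* 52.
- Cui, H.; Lu, Y. M. 2026. Asymptotic theory of iterated empirical risk minimization, with applications to active learning. arXiv:2601.23031.
- Elesedy, B.; Kanade, V.; Teh, Y. W. 2020. Lottery tickets in linear models: An analysis of iterative magnitude pruning. arXiv preprint.
- Frankle, J.; Carbin, M. 2019. The lottery ticket hypothesis: Finding sparse, trainable neural networks. *ICLR.*
- Gross, L. 1975. Logarithmic Sobolev inequalities. *Amer. J. Math.* 97.
- Halko, N.; Martinsson, P.-G.; Tropp, J. A. 2011. Finding structure with randomness. *SIAM Review* 53.
- Han, Q.; Xu, X. 2023. The distribution of Ridgeless least squares interpolators. arXiv:2307.02044 (version of January 2026).
- Han, S.; Pool, J.; Tran, J.; Dally, W. 2015. Learning both weights and connections for efficient neural networks. *NeurIPS.*
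- Hastie, T.; Montanari, A.; Rosset, S.; Tibshirani, R. J. 2022. Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.* 50.
- Kaushik, C.; Romberg, J.; Muthukumar, V. 2024. Precise asymptotics of reweighted least-squares algorithms for linear diagonal networks. *NeurIPS.*
- Li, G.; Wei, Y. 2022. A non-asymptotic framework for approximate message passing in spiked models. arXiv preprint.
- Lu, Y. M. 2021. Householder dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. *IEEE Trans. Inf. Theory* 67.
- Reeves, G. 2025. Dimension-free bounds for generalized first-order methods via Gaussian coupling. arXiv preprint.
- Talagrand, M. 1996. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.
- Villani, C. 2009. *Optimal Transport: Old and New.* Springer.
- Yaakoubi, C.; Louart, C.; Tiomoko, M.; Liao, Z. 2026. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146.

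## Organization of the Supplementary Material

1. Section A states two auxiliary lemmas and proves Theorems 2 and 1.
2. Section B derives Proposition 1.
3. Section C proves the two auxiliary lemmas.
4. Section D proves Lemma 1. Of the other results, it uses only Lemma 2.

## A Proofs for Retrained Least-Squares

### A.1 Notation and auxiliary lemmas

The system (1) is linear in $(\beta,v)$, with matrix
$$\mathcal K_t(W)=\begin{pmatrix}-(1-\nu_t)I&A_t^T\\A_t&\nu_tI\end{pmatrix},\qquad A_t=WJ_t.$$
A singular value decomposition of $A_t$ shows that $|\det\mathcal K_t|$ is the Gram determinant of $A_t$, and that $\|\mathcal K_t^{-1}\|\le C(1+\|A_t^\dagger\|^2)$. Since the support depends on the data, we need a bound that holds for all supports at once.

**Lemma 2 (Uniform conditioning).** Let $\Xi$ be the maximum of $\|(X_{\mathcal I}/\sqrt n)^\dagger\|$ over all $\mathcal I$ with $|\mathcal I|\ge n/K$ and $\big||\mathcal I|-n\big|\ge n/K$. Under Assumption 1, $\mathbb P(\Xi>Cx)\le x^{-n/K}$ for all $x\ge1$. In particular, each fixed moment of $\Xi$ is bounded for large $n$.

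The next lemma takes the place of the convex Gaussian min-max theorem in the argument of CLOT.

**Lemma 3 (Gaussian coupling).** Let $\phi_0\in\mathbb R^{p+1}$ be a unit vector, with $p\le Kn$, and let $0\preceq F\preceq I$. Put $\tau=\operatorname{tr}(F)/n$ and $\theta=\operatorname{tr}(F^2)/n$, and suppose $c\le\theta\le1-c$. One can couple a matrix $G$ distributed as $W$ with $g\sim\mathcal N(0,I_n/n)$ and $h\sim\mathcal N(0,I_{p+1}/n)$ so that $u=\sqrt{1-\theta}\,\phi_0-Fh$ satisfies
$$\mathbb E\|Gu-(1-\tau)g\|^2+\mathbb E\|G^Tg-h-u\|^2\le C/n.$$

### A.2 Proof of Theorem 2

We drop the subscript $t$ from $P,Q,M,N,R,F,m,\nu,\xi,\theta,\gamma$. The plan is to build an approximate solution of (1) and then invert $\mathcal K_t$.

**The parameters.** If $s_t>n$, Assumption 1 gives $K^{-2}\le\xi\le K^2$. The nonzero eigenvalues of $F$ then lie in $[c,1-c]$ and sum to $n$. If $s_t<n$, then $F$ is a projection of rank $s_t$. In both cases, with $\tau=\operatorname{tr}(F)/n$,
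$$c\le\xi\le C,\qquad c\le\theta\le1-c,\qquad\nu\xi=1-\tau,\qquad(1-\nu)R+\xi J_t^TF=\xi J_t^T. \tag{4}$$

By Lemma 1(i), both objectives in Definition 2 are strictly convex quadratics, and $\gamma>0$. The constraints of the first are feasible, because $\hat\beta^t$ satisfies them. So $m$ exists and is unique. Its optimality conditions say that, for some $\eta\in\operatorname{span}\{a_k\}_{k<t}$,
$$Me(m)=\nu\eta,\qquad J_t^T\big(M^T\eta+\xi Pe(m)\big)=(1-\nu)m. \tag{5}$$

**The coupling.** Take $G$ from Lemma 1(iii). Conditionally on $\mathcal H_t$, apply Lemma 3 with $\phi_0=Pe(m)/\|Pe(m)\|$, drawing $(g,h)$ from its conditional law given $G$. Each of $g$ and $h$ is independent of $\mathcal H_t$, and
$$u=Pe(m)/\sqrt\gamma-Fh .$$
Define
$$\begin{aligned}\varepsilon={}&\|Gu-(1-\tau)g\|+\|G^Tg-h-u\|+\|N-QGP\|_F+\big|\|g\|-1\big|\\&+\|(I-Q)g\|+\|(I-P)h\|+\|(I-P)Fh\|+\|MFh\|.\end{aligned}$$
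The matrices in the second line are functions of $\mathcal H_t$ and have rank at most $t$. Also $\|M\|\le\|W\|$. Each of these four terms therefore has second moment at most $Ct/n$. With Lemmas 1 and 3, this gives
$$\mathbb E\varepsilon^2\le C(t+1)^2/n .$$

Let $\mathcal E$ be the event that $\Xi$, $\|W\|$, $\|G\|$, $\|g\|$ and $\|h\|$ are all at most a large constant. Its complement has probability at most $Ce^{-cn}$. Note that $(I-P)u=-(I-P)Fh$ and $\|M^Tg\|\le\|W\|\|(I-Q)g\|$. Hence, on $\mathcal E$,
$$\|Nu-(1-\tau)g\|+\|W^Tg-h-u\|\le C\varepsilon. \tag{6}$$

**An approximate solution.** Set $\beta^\circ=m+\sqrt\gamma Rh$ and $v^\circ=\eta+\sqrt\gamma\,\xi g$. Then $Ne(\beta^\circ)=\sqrt\gamma Nu$ and $N^T\eta=0$. Equations (2), (4) and (5) give the exact identities
$$\begin{aligned}We(\beta^\circ)-\nu v^\circ&=\sqrt\gamma\,\big(Nu-(1-\tau)g-MFh\big),\\J_t^TW^Tv^\circ-(1-\nu)\beta^\circ&=\sqrt\gamma\,\xi J_t^T\big(W^Tg-h-u\big).\end{aligned} \tag{7}$$

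**Finalizing the proof.** On $\mathcal E$ we have $\|\mathcal K_t^{-1}\|\le C$. So (6) and (7) imply
$$\|\hat\beta^t-\beta^\circ\|+\|v_t-v^\circ\|\le C\sqrt\gamma\,\varepsilon .$$
It follows that $x=Qv_t/(\sqrt\gamma\,\xi)$ is within $C\varepsilon$ of $g$. Since $a_t=x/\|x\|$,
$$\|a_t-g\|\le2\|x-g\|+\big|\|g\|-1\big|\le C\varepsilon .$$
Then (6) gives $\|q_t-h-u\|\le C\varepsilon$. Thus both norms in (3) are at most $C\varepsilon$ on $\mathcal E$.

On the whole space, (7) and $\|q_t\|\le\|W\|$ bound both norms by $C(1+\Xi^2)(1+\|W\|)(1+\|g\|+\|h\|)$. This variable has a bounded fourth moment. By Cauchy–Schwarz, the complement of $\mathcal E$ contributes at most $Ce^{-cn}$ to (3). ∎

### A.3 Proof of Theorem 1

For large $n$, Assumption 1 holds with some fixed $K$. We first use the scores $\Sigma_{ii}^\varsigma|\hat\beta_i^{t-1}|$, so that the rule is admissible.

Say that a finite family of vectors *converges* if two conditions hold in probability:

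- The joint empirical distribution over $i\le p$ of $\Sigma_{ii}$, the support indicators defined so far, and $\sqrt p$ times the $i$th entries of the vectors converges in $\mathcal W_2$.
- The entries with index $p+1$, where present, converge.

Inner products within such a family converge. The family still converges if we append any of the following:

- a linear combination with convergent coefficients;
- an entrywise product with uniformly convergent continuous functions of $\Sigma_{ii}$ and the indicators;
- a vector within $o_P(1)$ of a member;
- an independent $\mathcal N(0,I/n)$ vector, whose limit is $(\sqrt\kappa H,0)$ for a new standard normal $H$.

These facts follow from the conditional law of large numbers, and from the equivalence of $\mathcal W_2$ convergence with weak convergence plus convergence of second moments.

We argue by induction on $t$. Suppose that $\beta^\star$ and $(\hat\beta^k,q_k)_{k<t}$ converge to $B$ and $(X_k,\mathsf q_k)_{k<t}$. Suppose also that the limiting $\gamma_k$ are positive and that the $\mathsf e(X_k)$ are linearly independent. For $t=0$ this is Assumption 3.

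**The mask.** Let $t\ge1$. Conditionally on $I_{t-1}=1$, the score $\Lambda^\varsigma|X_{t-1}|$ has a positive density on $(0,\infty)$, because of $H_{t-1}$. So $x_t$ is unique, the sample threshold converges to it, and there is no mass at the threshold. We may therefore append the indicator of $\mathcal I_t$, with limit $I_t$. The equation for $\xi_t$ is strictly monotone, so $\xi_t$ and $\theta_t$ converge as well.

**Non-degeneracy.** Write $\mathsf JV=(\sqrt\Lambda V,0)$. We claim that
$$V=I_tV\ \text{ and }\ \mathsf P_t\big(x\,\mathsf e(0)-\mathsf JV\big)=0\quad\Longrightarrow\quad x=0,\ V=0. \tag{$*$}$$
Indeed, write $x\,\mathsf e(0)-\mathsf JV=\sum_{k<t}c_k\mathsf e(X_k)$. Since $\sigma>0$, we get $x=\sum c_k$ and $V=\sum c_kX_k$. The event $\{I_k=1,I_{k+1}=0\}$ has positive probability. On it, $X_k\ne0$ almost surely, while $V$ and all later $X_j$ vanish. Taking $k=0,\dots,t-1$ in turn shows that every $c_k$ is zero.

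**The mean.** Let $(o_k)_{k<t}$ be the Gram–Schmidt orthonormalization of $(e(\hat\beta^k))_{k<t}$. These vectors converge by the induction hypothesis. With $\eta=\sum\eta_ka_k$, conditions (5) become
$$m_t=R_t\Big(b+\xi_t^{-1}\sum_{k<t}\eta_kq_k-\sum_{k<t}\omega_ko_k\Big),\qquad\omega_k=\langle o_k,e(m_t)\rangle,\qquad\nu_t\eta_k=\langle q_k,e(m_t)\rangle. \tag{8}$$
Substituting the first equation into the others gives a $2t\times2t$ linear system for $(\eta,\omega)$ with convergent coefficients. Its limit is the optimality system for step 3 of Definition 1.

We show that the limiting system is nonsingular. A solution of its homogeneous version defines a variable $V=I_tV$ with $\omega_k=-\langle\mathsf o_k,\mathsf JV\rangle$, where $\mathsf o_k$ is the limit of $o_k$. It satisfies
$$(1-\nu_t)V+\xi_tI_t\mathsf J^*\mathsf P_t\mathsf JV=I_t\mathsf J^*\sum_k\eta_k\mathsf q_k,\qquad\nu_t\eta_k=-\langle\mathsf q_k,\mathsf JV\rangle .$$
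Pairing the first equation with $V$ gives
$$(1-\nu_t)\mathbb EV^2+\xi_t\|\mathsf P_t\mathsf JV\|^2+\nu_t\sum_k\eta_k^2=0 .$$
If $\nu_t=1$, then $\eta=0$, and $V=0$ by $(*)$. If $\nu_t=0$, then $V=0$, and hence $I_t\mathsf J^*\sum\eta_k\mathsf q_k=0$. At finite $n$, however,
$$\Big\|J_t^T\sum_k\eta_kq_k\Big\|^2=\Big\|A_t^T\sum_k\eta_ka_k\Big\|^2\ge\Xi^{-2}\sum_k\eta_k^2 .$$
Passing to the limit with Lemma 2 gives $\eta=0$. In both cases $V=0$, so $\omega=0$ too.

The limiting system therefore has a solution, and by convexity this solution yields a minimizer $\bar X_t$. The minimizer is unique, since $(*)$ makes both objectives strictly convex. By (8), $m_t$ converges to $\bar X_t$, which is a function of $\Lambda$, $B$ and $(H_k)_{k<t}$. Hence $\gamma_t$ converges, and its limit is positive by $(*)$.

**The output.** Append the vector $h$ of Theorem 2. It is independent of the family, which is a function of $\mathcal H_t$. By (3), $\hat\beta^t$ and $q_t$ converge to $X_t$ and $\mathsf q_t$. Finally, $(*)$ gives $\mathsf P_t\mathsf e(X_t)\ne0$. This completes the induction.

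**The empirical Hessian.** Let primes denote the run that uses $\hat\Sigma_{ii}$, on the same data. The two runs agree in round zero. Suppose $\|\hat\beta^{t-1}-\hat\beta'^{\,t-1}\|=o_P(1)$. Chi-square concentration gives $\max_i|\hat\Sigma_{ii}/\Sigma_{ii}-1|=o_P(1)$, so the two score vectors differ by $o_P(1)$ in norm. The limiting score has no atom at $x_t$, and therefore $|\mathcal I_t\triangle\mathcal I_t'|=o_P(p)$.

Insert $v_t$ and the restriction of $\hat\beta^t$ to $\mathcal I_t'$ into the system (1) for $\mathcal I_t'$. The residual has norm at most
$$C\|W\|\,\|\hat\beta^t_{\mathcal I_t\setminus\mathcal I'_t}\|+\|(J^TW^Tv_t)_{\mathcal I'_t\setminus\mathcal I_t}\| .$$
Here $W^Tv_t=\sum_{k\le t}\langle a_k,v_t\rangle q_k$, and $\|v_t\|=O_P(1)$ by Lemma 2. A convergent vector has norm $o_P(1)$ on any set of $o_P(p)$ indices in $[p]$. So the residual is $o_P(1)$, and Lemma 2 gives $\|\hat\beta^t-\hat\beta'^{\,t}\|=o_P(1)$. By induction, the two runs have the same limit. ∎

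## B Asymptotic Formulas for Isotropic Features

We prove Proposition 1. With $\Lambda=1$, Definition 1 gives
$$X_0=\frac{B+\sqrt{\kappa\gamma_0}H_0}{\kappa},\qquad\gamma_0=\frac{\kappa\sigma^2}{\kappa-1}+\frac{(\kappa-1)r^2}{\kappa},\qquad\mathsf q_0=\frac{((\kappa-1)X_0,\sigma)}{\sqrt{\gamma_0}} .$$
Moreover, $\|\mathsf e(X_0)\|^2=\gamma_0$ and $\mathbb EX_0^2=r^2/\kappa+\sigma^2/(\kappa-1)$. Since $X_0$ is centered Gaussian, $\mathbb E[I_1X_0^2]=w\,\mathbb EX_0^2$. For every $V$,
$$\sqrt{\gamma_0}\,\langle\mathsf q_0,\mathsf e(V)\rangle=(\kappa-1)\,\mathbb E[X_0(X_0-V)]. \tag{9}$$

**Proof of (i).** Take $V=I_1X_0/w$, which is feasible by (9). The conditional mean $\mathbb E[B\mid X_0]$ is a multiple of $X_0$, so $\mathbb E[(B-X_0)(X_0-V)]=0$. Hence $\mathsf P_1\mathsf e(V)=(X_0-V,0)$.

Stationarity requires $V-\xi_1I_1(X_0-V)$ to be a multiple of $I_1X_0$, which it is. So $\bar X_1=V$. We have
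$$\|\mathsf P_1\mathsf e(V)\|^2=\frac{1-w}{w}\,\mathbb EX_0^2,\qquad\|\mathsf e(V)\|^2=\gamma_0+\|\mathsf P_1\mathsf e(V)\|^2,\qquad\theta_1=1/\delta .$$
Corollary 1 gives the claim.

**Proof of (ii).** Here $B=0$, so (8) shows that the minimizer has the form $V=xI_1X_0/w$. Direct computation gives
$$\frac{\|\mathsf e(V)\|^2}{\sigma^2}=1+\frac{x^2}{w(\kappa-1)},\qquad\frac{\|\mathsf P_1\mathsf e(V)\|^2}{\sigma^2}=\lambda x^2+\frac{(1-x)^2}{\kappa},\qquad\frac{\langle\mathsf q_0,\mathsf e(V)\rangle^2}{\sigma^2}=\frac{\kappa-1}{\kappa}(1-x)^2 .$$
The objective is therefore $\sigma^2[(1-\alpha)(1-x)^2+(1-\delta)\lambda x^2]$, which is minimized at $x=\rho$. Apply Corollary 1 with $\theta_1=\delta$. ∎

## C Useful Results about Gaussian Matrices

### C.1 Proof of Lemma 2

We use Proposition 10.4 of Halko, Martinsson and Tropp (2011). It states that a $k\times(k+d)$ standard Gaussian matrix $\Gamma$ with $d\ge4$ satisfies
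$$\mathbb P\Big(\|\Gamma^\dagger\|\ge\frac{\mathrm e\sqrt{k+d}}{d+1}\,x\Big)\le x^{-d}\qquad(x\ge1).$$
For fixed $\mathcal I$, the matrix $X_{\mathcal I}$ is a standard Gaussian matrix times $\Sigma_{\mathcal I\mathcal I}^{1/2}$. Its two dimensions are at most $Kn$ and differ by at least $n/K$. So $\|(X_{\mathcal I}/\sqrt n)^\dagger\|>\mathrm eK^2x$ has probability at most $x^{-n/K}$. Take a union bound over at most $2^{Kn}$ supports, and replace $x$ by $2^{K^2}x$. ∎

### C.2 Proof of Lemma 3

**Construction.** For $k\ge0$, let $g_k\sim\mathcal N(0,I_n/n)$ and $h_k\sim\mathcal N(0,I_{p+1}/n)$. Let $G'$ be distributed as $W$, and take all of these independent. Define
$$\phi_{k+1}=-Fh_k/\sqrt\theta,\qquad c_k=\sqrt{1-\theta}\,\theta^{k/2},\qquad g=\sum_kc_kg_k,\qquad h=\sum_kc_kh_k .$$
Since $\sum c_k^2=1$, the vectors $g$ and $h$ have the required laws. Also $u=\sum_kc_k\phi_k$.

Choose $\ell=\lceil C\log n\rceil$ so that $\sum_{k>\ell}c_k\le n^{-1/2}$. Let $(\bar\phi_k)_{k\le\ell}$ and $(\bar g_k)_{k\le\ell}$ be the Gram–Schmidt orthonormalizations of $(\phi_k)$ and $(g_k)$. They exist almost surely, because $\operatorname{rank}F\ge\theta n>\ell+1$. Let $U_k$ and $V_k$ project onto the orthogonal complements of $\{\bar\phi_j\}_{j\le k}$ and $\{\bar g_j\}_{j\le k}$, with $U_{-1}=I$ and $V_{-1}=I$. Set
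$$G=\sum_{k=0}^{\ell}\Big(V_{k-1}g_k\bar\phi_k^T+\bar g_k(U_kh_k)^T\Big)+V_\ell G'U_\ell .$$

**The law of $G$.** Condition on $(g_j,h_j)_{j<k}$, which determines $\bar\phi_k$. In
$$V_{k-1}G'U_{k-1}=V_{k-1}(G'\bar\phi_k)\bar\phi_k^T+V_{k-1}G'U_k ,$$
the vector $G'\bar\phi_k$ is independent of $G'U_k$. It may be replaced by $g_k$ without changing the law.

Now condition also on $g_k$. In
$$V_{k-1}G'U_k=\bar g_k(U_kG'^T\bar g_k)^T+V_kG'U_k ,$$
the vector $G'^T\bar g_k$ is independent of $V_kG'$, so it may be replaced by $h_k$. Making these replacements for $k=0,\dots,\ell$ turns $G'$ into $G$. Hence $G$ is distributed as $W$.

**The error.** Write $O(x)$ for a random scalar or vector whose $L^r$ norm is at most $C_rx$ for each fixed $r$. By Hölder's inequality, such bounds multiply. Moment bounds for Gaussian quadratic forms give
$$\|g_k\|,\ \|\phi_k\|=1+O(n^{-1/2}),\qquad\|h_k\|=O(1),\qquad\langle h_k,\phi_{k+1}\rangle=-\tau/\sqrt\theta+O(n^{-1/2}).$$
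Moreover, the inner product of $g_k$, $h_k$ or $\phi_{k+1}$ with an independent $O(1)$ vector is $O(n^{-1/2})$.

Put $\epsilon_k=(k+1)/\sqrt n$. The vector $\bar\phi_j$ depends only on $(h_i)_{i<j}$, and $\bar g_j$ depends only on $(g_i)_{i\le j}$. Therefore, for $k\le\ell$,
$$V_{k-1}g_k=g_k+O(\epsilon_k),\quad\bar g_k=g_k+O(\epsilon_k),\quad\bar\phi_k=\phi_k+O(\epsilon_k),\quad U_kh_k=h_k+O(\epsilon_k).$$
By orthogonality,
$$\begin{aligned}G\phi_k&=\sum_{j\le k}\langle\bar\phi_j,\phi_k\rangle V_{j-1}g_j+\sum_{j<k}\langle U_jh_j,\phi_k\rangle\bar g_j,\\G^Tg_k&=\sum_{j\le k}\langle V_{j-1}g_j,g_k\rangle\bar\phi_j+\sum_{j\le k}\langle\bar g_j,g_k\rangle U_jh_j .\end{aligned}$$
In each of the four sums, every term but the last is $O(n^{-1/2})$ by independence. Evaluating the last terms, with $g_{-1}=0$, gives
$$G\phi_k=g_k-\frac{\tau}{\sqrt\theta}\,g_{k-1}+O(\epsilon_k),\qquad G^Tg_k=\phi_k+h_k+O(\epsilon_k).$$
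For $k>\ell$, the same relations hold trivially with error $O(1)$. Multiply by $c_k$ and sum over $k$. Since $c_k/\sqrt\theta=c_{k-1}$ and $\sum_kc_k\epsilon_k\le C/\sqrt n$, we obtain
$$Gu=(1-\tau)g+O(n^{-1/2}),\qquad G^Tg=u+h+O(n^{-1/2}).\qquad∎$$

## D Proof of Lemma 1

We start with the second assertion of (i). Almost surely, for every nonempty $\mathcal I$, no row of $X_{\mathcal I}^\dagger$ vanishes. Given $X$, the vector $y$ has a density. So, almost surely, each $\hat\beta^k$ is nonzero on all of $\mathcal I_k$.

Suppose $xb-J_t\beta=\sum_{k<t}c_ke(\hat\beta^k)$. Then $x=\sum c_k$ and $\beta=\sum c_k\hat\beta^k$. Reading one coordinate in $\mathcal I_k\setminus\mathcal I_{k+1}$ for $k=0,\dots,t-1$ shows that all $c_k$ vanish. This proves the assertion. It also shows that the vectors $e(\hat\beta^k)$ are linearly independent.

We now use induction on $t$. Assuming that $v_0,\dots,v_{t-1}$ are almost surely linearly independent, we prove (ii), and then deduce that $v_0,\dots,v_t$ are linearly independent. Write $D=D_t$ and $\Pi Z=Q_tZP_t$.

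**Proof of (ii), step 1: a Jacobian.** First fix the supports and a matrix $Z$. Let $\zeta=(\beta^k,v_k)_{k<t}$ be free variables, and write the systems (1) together as $\Phi(\zeta,W)=0$, where
$$\Phi(\zeta,W)=\Big(J_k^TW^Tv_k-(1-\nu_k)\beta^k,\ \ \nu_kv_k-We(\beta^k)\Big)_{k<t}.$$
The derivative $\partial_\zeta\Phi=\mathcal K(W)$ is block diagonal with blocks $\mathcal K_k(W)$, so $|\det\mathcal K(W)|=D(W)$. The derivative $\partial_W\Phi=L_\zeta$ does not depend on $W$. Where $D(W)\ne0$, the solution $\zeta(W)$ is smooth, with $\zeta'=-\mathcal K(W)^{-1}L_\zeta$.

Define $\Theta(\zeta)=\Pi Z$, with the two projections computed from $\zeta$. This map is smooth on the open set where the $e(\beta^k)$ are linearly independent and the $v_k$ are linearly independent. Since $\Theta(\zeta)e(\beta^k)=0$ and $\Theta(\zeta)^Tv_k=0$,
$$\Phi(\zeta,W+\Theta(\zeta))=\Phi(\zeta,W)\quad\text{for all such }\zeta\text{ and all }W. \tag{10}$$
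Differentiating in $\zeta$ gives $\mathcal K(W+\Theta)+L_\zeta\Theta'=\mathcal K(W)$.

Consider the map $S_Z(W)=W+\Theta(\zeta(W))$. Its domain is the open set where $D(W)\ne0$, both families are linearly independent, and $D(S_ZW)\ne0$. By (10), $\zeta(S_ZW)=\zeta(W)$. So $S_Z$ is a diffeomorphism onto the domain of $S_{-Z}$, which is its inverse. Sylvester's determinant identity gives
$$|\det S_Z'|=|\det(I+\Theta'\zeta')|=|\det(I+\zeta'\Theta')|=\big|\det\big(\mathcal K(W)^{-1}\mathcal K(S_ZW)\big)\big|=\frac{D(S_ZW)}{D(W)} .$$
Thus $S_Z$ preserves the measure $dW/D(W)$.

Now let an admissible rule choose the supports, and split the space according to their finitely many possible values. The map $S_Z$ leaves $\zeta$ and every $W^Tv_k$ unchanged. By induction on the round, the rule therefore makes the same choices at $W$ and at $S_ZW$. Hence $S_Z$ preserves both the history and the measure $dW/D(W)$.

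**Proof of (ii), step 2: a swap.** Apply the following three maps in order to the pair $(W,Z)$:
$$Z\leftarrow Z-\Pi W,\qquad W\leftarrow S_Z(W),\qquad Z\leftarrow Z-2\Pi Z+\Pi W .$$
The second map and its inverse are defined almost everywhere, because $Z\mapsto D(W+\Pi Z)$ is a nonzero polynomial for almost every $W$. The first and third are isometries in $Z$ for fixed $W$. So all three preserve $dW\,dZ/D(W)$.

Their composition is the swap
$$(W,Z)\mapsto(M_t+\Pi Z,\ Z-\Pi Z+\Pi W),$$
which also preserves $\|W\|_F^2+\|Z\|_F^2$. It therefore preserves the Gaussian law of $(W,Z)$ weighted by $1/D(W)$.

For $\psi\ge0$, write $\overline\psi=\mathbb E_Z\,\psi(M_t+\Pi Z)$. This is a function of $\mathcal H_t$, and $0<\overline D<\infty$ almost surely. For every nonnegative function $\chi$ of $\mathcal H_t$, invariance under the swap gives
$$\mathbb E[\chi\,\psi(W)]=\mathbb E\big[\chi\,\overline{\psi D}/D(W)\big].$$
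Apply this identity again, with $\psi$ replaced by $1$ and $\chi$ by $\chi\,\overline{\psi D}/\overline D$. The right side is unchanged. Hence $\mathbb E[\psi(W)\mid\mathcal H_t]=\overline{\psi D}/\overline D$, which is (ii).

**Completing the proof of (i).** By (ii), given $\mathcal H_t$, the matrix $N_t$ has a density on the space of linear maps from $\operatorname{range}P_t$ to $\operatorname{range}Q_t$. Suppose $Q_tv_t=0$. Then (1) gives $N_tP_te(\hat\beta^t)=0$, although $P_te(\hat\beta^t)\ne0$.

- If $s_t<n$, the vector $P_te(\hat\beta^t)$ lies in a subspace determined by $\mathcal H_t$, of dimension $s_t+1\le n-t$. Almost surely, $N_t$ is injective on this subspace.
- If $s_t>n$, then $\hat\beta^t=J_t^TM_t^Tv_t$ and $M_te(\hat\beta^t)=0$. So $\hat\beta^t=(M_tJ_t)^\dagger M_tb$, which is a function of $\mathcal H_t$. Almost surely, $N_t$ does not annihilate a given nonzero vector of $\operatorname{range}P_t$.

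In both cases the event $Q_tv_t=0$ has probability zero. This completes the induction.

**Proof of (iii).** Let $\pi_0=\mathcal N(0,I/n)$ on a Euclidean space, and let $\pi$ have density proportional to a nonnegative polynomial $D$ with respect to $\pi_0$. The transport inequality of Talagrand (1996) and the logarithmic Sobolev inequality of Gross (1975) give
$$\mathcal W_2^2(\pi,\pi_0)\le\frac2n\,\mathrm{KL}(\pi\,\|\,\pi_0)\le\frac1{n^2}\,\mathbb E_\pi\|\nabla\log D\|^2 .$$
Zeros of $D$ are handled by applying the second inequality to $D+\epsilon$ and letting $\epsilon\downarrow0$.

Apply this to the conditional law in (ii). The gradient within the range of $\Pi$ is no longer than the full gradient, which satisfies
$$\|\nabla_W\log D\|_F=\Big\|2\sum_{k<t}(A_k^\dagger)^TJ_k^T\Big\|_F\le2t\sqrt{Kn}\,\Xi .$$
Averaging the conditional law over $\mathcal H_t$ returns the original law of $W$. So, by Lemma 2,
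$$\mathbb E\,\mathcal W_2^2\big(\mathrm{Law}(N_t\mid\mathcal H_t),\ \mathrm{Law}(\Pi Z\mid\mathcal H_t)\big)\le\frac{4Kt^2}{n}\,\mathbb E\Xi^2\le\frac{Ct^2}{n}.$$
Optimal couplings can be chosen measurably in the history (Villani 2009, Corollary 5.22). Use one to define $\Pi G$, and set $G-\Pi G=Z-\Pi Z$ with $Z$ independent of everything else. Given $\mathcal H_t$, the matrix $G$ has i.i.d. $\mathcal N(0,1/n)$ entries, so it is independent of $\mathcal H_t$. ∎
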